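# How fast does integral event-triggered containment control converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Ji, Liu and Lin drive linear followers on a directed graph into the convex hull of the leaders, using an integral triggering rule whose offset decays exponentially. Their theorem for this rule gives no rate of convergence. This note determines the best possible rate for their Riccati design with sufficiently small relative thresholds. Over a ball of initial errors, the worst-case error has exact order $t^{-1/2}$ if the system matrix $A$ has no eigenvalue with positive real part. Otherwise it does not tend to zero. For a scalar follower that listens only to leaders, under explicit conditions on the trigger, these bounds cannot be improved even for single trajectories. If that follower is also open-loop stable and the trigger parameters lie in an explicit range, an integral test gives the rate from almost every initial state. The error then exceeds $\exp(-t/\log^2t)$ at arbitrarily large times, and eventually stays below $\exp(-t/\log^{2+\epsilon}t)$. In this case the controller destroys, almost everywhere, the exponential convergence of the uncontrolled agents.

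## 1 Introduction

Event-triggered control saves updates by holding the input until a measurement error becomes too large [2]. The error may be compared with the state, with an exponentially decaying function [3], or with an internal variable [4]. For linear systems these rules usually give exponential convergence. Integral rules, studied in [5], compare accumulated quantities instead, so the error may exceed its pointwise threshold for a while.

Sun, Ji, Liu and Lin [1] applied an integral rule to containment on directed graphs, which they call S-stabilizability. Their threshold has a relative part and an offset $\beta e^{-\sigma t}$. They obtain convergence from Barbalat's lemma, as is also done for integral-type consensus in [6]. For a second, dynamic rule they obtain exponential convergence, and they describe the integral rule as a limit of it. It is therefore natural to expect an exponential rate for the integral rule too.

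The closest earlier result is due to Yu and Hao [7]; see also [8]. They showed that integral triggering needs an imposed upper bound on the inter-event times to ensure input-to-state stability under external disturbances. Chaotic inter-event times were studied by Gleizer and Mazo [9], for homogeneous rules with bounded inter-event times. To our knowledge, the rate of convergence of the undisturbed rule in [1] has not been determined, either in the worst case or for typical initial states.

The contributions of this note are the following.

1. For every network with the design of [1] and sufficiently small relative thresholds, the worst-case error has order $t^{-1/2}$ or $1$, according to the spectrum of $A$. The lower bounds hold for all thresholds (Theorem 1).
2. For a scalar follower that listens only to leaders, single trajectories come arbitrarily close to these rates. This holds when its relative threshold is below an explicit bound and $\sigma$ is less than twice its closed-loop decay rate (Theorem 2).
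3. When that follower is open-loop stable, and for an explicit range of trigger parameters, an integral test gives the rate from almost every initial state. This rate is subexponential (Theorem 3).

Section 2 collects the tools and states the problem. Section 3 proves the theorems, Section 4 gives an example, and Section 5 concludes.

## 2 Preliminaries and problem description

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line, and $F_1\asymp F_2$ means $cF_2\le F_1\le CF_2$.

### 2.1 Graph notation

The followers are $\mathcal F=\{1,\dots,m\}$ and the leaders are $\mathcal R=\{m+1,\dots,N\}$. Follower $i$ listens to follower $j\ne i$ with weight $a_{ij}\ge0$ and to leader $j$ with weight $b_{ij}\ge0$. Define $M\in\mathbb R^{m\times m}$ by
$$M_{ij}=-a_{ij}\quad(i\ne j),\qquad M_{ii}=\sum_{j\in\mathcal F\setminus\{i\}}a_{ij}+\sum_{j\in\mathcal R}b_{ij}.$$
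An *iSCC cell* is a strongly connected component of the follower graph that listens to no other follower.

### 2.2 Basic lemmas

**Lemma 1** [10]. A real square matrix with nonpositive off-diagonal entries has its spectrum in the open right half-plane if and only if it maps some positive vector to a positive vector.

**Lemma 2** (conditional Borel–Cantelli; see [11]). Let $(\mathcal G_j)$ be a filtration. Almost surely, events $E_j\in\mathcal G_{j+1}$ occur infinitely often if and only if $\sum_j\mathbb P(E_j\mid\mathcal G_j)=\infty$. If $U_j\ge0$ is $\mathcal G_{j+1}$-measurable, then $\sum_jU_j<\infty$ almost surely on the event $\sum_j\mathbb E(U_j\mid\mathcal G_j)<\infty$.

**Lemma 3.** Let $\dot Z=\mathcal AZ$, where no eigenvalue of $\mathcal A$ has positive real part. The following hold with $C$ depending only on $\mathcal A$.

(a) For every $d>0$, $\;d\,|Z(d)|^2\le C\int_0^d|Z|^2$.

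(b) For $0<\epsilon<1/4$ there are $c_\epsilon,d_\epsilon>0$, depending only on $\epsilon$ and $\mathcal A$, with the following property. If $d\ge d_\epsilon$, some set $\mathcal B\subset[0,\epsilon d]$ of measure at least $c_\epsilon d$ satisfies
$$|Z(s-h)-Z(s)|\le C\epsilon\max_{[0,d]}|Z|\qquad(h\in\mathcal B,\ d/2\le s\le d).$$

*Proof.* Spectral projections give $Z(t)=Z_-(t)+\sum_\nu e^{\mathrm i\nu t}\pi_\nu(t)$. Here $Z_-$ is the stable part, $\mathrm i\nu$ runs over the imaginary eigenvalues, and the $\pi_\nu$ are polynomials of bounded degree. Each term has norm at most $C|Z(t)|$. Rescaling $[0,d]$ to $[0,1]$ and using the equivalence of norms gives
$$d\,|\pi_\nu(d)|^2\le C\int_0^d|\pi_\nu|^2,\qquad \max_{[0,d]}|\pi_\nu'|\le \frac Cd\max_{[0,d]}|\pi_\nu|.$$
Also $|Z_-(d)|\le C|Z(t)|$ for $t\le d$. This proves (a).

For (b), cover the torus containing the curve $h\mapsto(e^{\mathrm i\nu h})_\nu$ by finitely many closed sets of diameter at most $\epsilon$. During $[0,\epsilon d]$ the curve spends time at least $c_\epsilon d$ in one of them. Subtract the earliest such time from all of them to obtain $\mathcal B$. Then $|e^{\mathrm i\nu h}-1|\le\epsilon$ on $\mathcal B$. Together with the bound on $\pi_\nu'$, this controls the polynomial terms. Finally, $|Z_-|\le\epsilon|Z(0)|$ on $[d/4,d]$ when $d$ is large. ∎

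### 2.3 Problem description

The states lie in $\mathbb R^n$. Leaders obey $\dot x_j=Ax_j$, and followers obey $\dot x_i=Ax_i-BK\hat P_i$, where
$$P_i=\sum_{j\in\mathcal F\setminus\{i\}}a_{ij}(x_i-x_j)+\sum_{j\in\mathcal R}b_{ij}(x_i-x_j),\qquad \hat P_i(t)=P_i(t_l^i)\ \text{ on }[t_l^i,t_{l+1}^i).$$
Put $e_i=\hat P_i-P_i$ and $t_0^i=0$. The integral rule of [1], called static there, is
$$t_{l+1}^i=\inf\Big\{t>t_l^i:\ \int_{t_l^i}^t|e_i|^2ds\ge\int_{t_l^i}^t\big(k_i|\hat P_i|^2+\beta e^{-\sigma s}\big)ds\Big\}.\tag{1}$$
Here $k_i\ge0$, $\beta,\sigma>0$ and $\inf\emptyset=\infty$. Write $k_{\max}=\max_ik_i$. We assume the following throughout.

**Assumption 1.** Every iSCC cell contains a follower that listens to a leader.

Then the spectrum of $M$ lies in the open right half-plane, and $\chi=M^{-1}(b_{ij})$ is row-stochastic.

**Assumption 2.** $B\neq0$ and $K=B^TR$, where $R>0$ and $A^TR+RA-\varsigma RBB^TR<0$ for some $0<\varsigma<2\min\operatorname{Re}\operatorname{spec}M$.

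This covers the design in [1]. There the Riccati inequality is used with a constant $\varsigma$ satisfying $\Psi M+M^T\Psi>\varsigma\Psi$ for a diagonal $\Psi>0$.

The containment error $\tilde x_i=x_i-\sum_{j\in\mathcal R}\chi_{ij}x_j$ satisfies
$$\dot{\tilde x}_i=A\tilde x_i-BK\hat P_i,\qquad P=(M\otimes I_n)\tilde x.\tag{2}$$

**Definition 1.** For $r>0$, the worst-case error after time $t$ is
$$\Omega_r(t)=\sup\{|\tilde x(s)|:\ s\ge t,\ |\tilde x(0)|\le r\}.$$
Set $\omega(t)=t^{-1/2}$ if no eigenvalue of $A$ has positive real part, and $\omega(t)=1$ otherwise.

## 3 The main results

### 3.1 The worst-case rate

We first need a dissipation inequality for each follower separately.

**Lemma 4.** There are positive definite quadratic forms $V_i,q_i$ and numbers $\alpha_{ij}\ge0$, $\gamma>0$ such that, with $\alpha_i=\sum_j\alpha_{ij}$,
$$\tfrac{d}{dt}V_i(\tilde x_i)\le-\gamma V_i(\tilde x_i)-(\alpha_i+\gamma)q_i(\tilde x_i)+\sum_j\alpha_{ij}q_j(\tilde x_j)+C|\tilde x_i||e_i|.\tag{3}$$
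For suitable $\psi_i>0$, the form $V=\sum_i\psi_iV_i$ satisfies
$$\dot V\le-\gamma V+C\sum_i|\tilde x_i||e_i|.\tag{4}$$

*Proof.* By Lemma 1, some positive vector $\xi$ has $(M-\frac\varsigma2I)\xi>0$. Put $\bar x_i=\tilde x_i/\xi_i$, $\alpha_{ij}=a_{ij}\xi_j/\xi_i$ for $j\ne i$, and $\alpha_{ii}=0$. Then $2M_{ii}-\varsigma\ge2\alpha_i$. For $V_i=\bar x_i^TR\bar x_i$, Assumption 2 and Young's inequality give
$$\dot V_i\le-c|\bar x_i|^2-\alpha_i|K\bar x_i|^2+\sum_j\alpha_{ij}|K\bar x_j|^2+C|\tilde x_i||e_i|.$$
This yields (3) with $q_i=|K\bar x_i|^2+\gamma|\bar x_i|^2$ and $\gamma$ small.

The matrix $\operatorname{diag}(\alpha_i+\gamma)-(\alpha_{ij})$ has positive row sums. By Lemma 1, its transpose maps some positive vector $\psi$ to a positive vector. Summing (3) with these weights gives (4). ∎

Lemma 4 holds for any error signal $e$. Taking $e=0$ shows that $\mathbf A-\mathbf B$ is Hurwitz, where $\mathbf A=I_m\otimes A$ and $\mathbf B=M\otimes BK$. The next lemma is the convergence argument of [1], in the form we need.

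**Lemma 5.** Events do not accumulate in finite time. If $k_{\max}$ is small enough, then $\tilde x(t)\to0$ and
$$E:=\sup_{t\ge0}|\tilde x|^2+\int_0^\infty\big(|\tilde x|^2+|\hat P|^2\big)\le C\big(|\tilde x(0)|^2+\beta/\sigma\big).$$
The bound on $k_{\max}$ and the constant $C$ depend only on $(A,B,R,M)$.

*Proof.* We have $|\dot{\tilde x}(t)|\le C\max_{s\le t}|\tilde x(s)|$. So on a bounded time interval, $|e_i(t)|$ is at most a constant times $t-t_l^i$. No event occurs while this bound is below $\sqrt\beta e^{-\sigma t/2}$, which excludes accumulation.

By (4), $\dot V\le-\gamma V/2+C|e|^2$. Since $\hat P=P+e$, rule (1) gives
$$|\tilde x(t)|^2+\int_0^t\big(|\tilde x|^2+|\hat P|^2\big)\le C|\tilde x(0)|^2+Ck_{\max}\int_0^t|\hat P|^2+C\beta/\sigma .$$
For small $k_{\max}$ the integral on the right is absorbed. Then $\tilde x,\dot{\tilde x}\in L^2$, so $\tilde x\to0$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $\beta,\sigma,r>0$.

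(a) For any $k_i\ge0$ there is $c>0$ such that $\Omega_r(t)\ge c\,\omega(t)$ for all $t\ge1$.

(b) There are $k_*,C>0$, depending only on $(A,B,R,M)$, such that $k_{\max}\le k_*$ implies
$$|\tilde x(t)|^2\le C\big(|\tilde x(0)|^2+\beta+\beta/\sigma\big)\,\omega(t)^2\qquad(t\ge1).$$

Hence $\Omega_r(t)\asymp\omega(t)$ for $t\ge1$ whenever $k_{\max}\le k_*$.

*Proof of (a).* For a unit vector $v$, let $\dot Y=\mathbf AY-\mathbf Bv$ with $Y(0)=v$, and put $I(T)=\int_0^T(1+|Y|^2)$. Given $T\ge1$, start from $\tilde x(0)=\epsilon v$, where $\epsilon^2=c_0/I(T)$ and $c_0\le r^2$.

Until the first positive event time, $\tilde x=\epsilon Y$ and $|e|^2\le C\epsilon^2(1+|Y|^2)$. Thus for $t\le T$ the left integral in (1) is at most $Cc_0\min(t,1)$. The right integral is at least $\beta e^{-\sigma}\min(t,1)$. If $c_0$ is small, independently of $T$, no event occurs in $(0,T]$, and
$$|\tilde x(T)|^2=c_0|Y(T)|^2/I(T).\tag{5}$$
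The pair $(Y,v)$ solves a homogeneous linear equation with constant coefficients. Hence $1+|Y(t)|^2\asymp t^{2j}e^{2\mu t}$ for $t\ge1$, with some $j,\mu\ge0$. It follows that $I(T)\le CT(1+|Y(T)|^2)$, and that the factor $T$ can be dropped if $\mu>0$.

Since $\mathbf B\ne0$, we may choose $v$ with $\mathbf Bv\neq0$. Integrating the equation for $Y$ over $[t,t+1]$ shows that $|Y(T)|\ge c$ for some $T$ in that interval. By (5), $\Omega_r(t)^2\ge c/t$.

Now suppose that $A$ has an eigenvalue with positive real part. We have $\dot Y=e^{\mathbf At}(\mathbf A-\mathbf B)v$, and $\mathbf A-\mathbf B$ is invertible. So some $v$ gives $\mu>0$, and (5) yields $\Omega_r(t)\ge c$.

*Proof of (b).* If $\omega=1$, Lemma 5 suffices. Assume $\omega(t)=t^{-1/2}$. Let $\kappa>0$ be small, let $k_{\max}\le\kappa$, and put
$$w(t)=t+1/\kappa,\qquad L=\kappa^{-1/2},\qquad D=\kappa^{-2}(E+\beta/\kappa+\beta/\sigma).$$
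We show that $w|\tilde x|^2<D$ at all times if $\kappa$ is small enough. With Lemma 5, this proves (b).

Below, constants depend only on $(A,B,R,M)$. The symbol $o(1)$ refers to $\kappa\to0$ with the auxiliary parameters $\epsilon,H$ fixed. It is uniform in the trajectory, the times, the $k_i$, $\beta$ and $\sigma$.

We have $w(0)|\tilde x(0)|^2\le\kappa D$. Suppose that $w|\tilde x|^2$ first reaches $D$ at time $T$. On $[0,T]$ define
$$\zeta=\sqrt{w/D}\;\tilde x,\qquad \bar e_i=\sqrt{w/D}\;e_i,\qquad\delta_i=|\zeta_i||\bar e_i|.$$
Then $|\zeta|\le1$, $|\zeta(0)|^2\le\kappa$ and $|\zeta(T)|=1$. For $\kappa\le\gamma/2$ we have $\dot w/w\le\gamma/2$, so Lemma 4 gives
$$\tfrac d{dt}V_i(\zeta_i)\le-(\alpha_i+\gamma)q_i(\zeta_i)+\sum_j\alpha_{ij}q_j(\zeta_j)+C\delta_i,\tag{6}$$
$$\tfrac d{dt}V(\zeta)\le-\tfrac\gamma2V(\zeta)+C\sum_i\delta_i.\tag{7}$$
It suffices to prove that $\int_J\delta_i=o(1)$ on every interval $J\subset[0,T]$ of length at most one. Then (7) gives $V(\zeta(T))=o(1)$, a contradiction.

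*Step 1: three phases.* Fix $i$. For $t\in[t_l^i,t_{l+1}^i)$ let $d=t-t_l^i$. Call $t$ *early* if $d\le L$, *intermediate* if $L<d\le w(t_l^i)$, and *late* if $d>w(t_l^i)$. Between events of follower $i$, the vector $Z=(\tilde x_i,\hat P_i)$ satisfies
$$\dot Z=\begin{pmatrix}A&-BK\\0&0\end{pmatrix}Z,$$
whatever the other followers do. So Lemma 3 applies to it.

At a late time $w(t)<2d$, and Lemma 3(a) gives $w(t)|Z(t)|^2\le CE\le C\kappa^2D$. Hence $|\zeta_i|\le C\kappa$ and $|\bar e_i|\le C$.

At any other time $w(t)\le2w(t_l^i)$, so $w(t)|\hat P_i|^2\le CD$. Again $|\bar e_i|\le C$, and (1) gives
$$\int_{t_l^i}^t|\bar e_i|^2\le\frac{w(t)}D\big(\kappa|\hat P_i|^2+\beta e^{-\sigma t_l^i}\big)d\le C\kappa d.\tag{8}$$
The early phases that meet an interval $J$ of length at most $H$ have total length at most $H+2L$, and $\kappa(H+2L)=o(1)$. By (8), Cauchy–Schwarz and the bound at late times,
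$$\int_{\{t\in J:\ t\text{ not intermediate}\}}\delta_i=o(1).\tag{9}$$
It remains to show that $\zeta_i=o(1)$ at intermediate times. We may assume $T>L$, since otherwise there are none.

Let $t$ be intermediate, and apply Lemma 3(b) on $[t_l^i,t]$. There $|Z|\le C\sqrt{D/w(t)}$, and a backward shift by at most $\epsilon d$ changes $w$ by a factor in $[1-\epsilon,1]$. So for small $\kappa$, a set $\mathcal B\subset[0,\epsilon d]$ of measure at least $c_\epsilon d$ satisfies
$$|\zeta_i(s-h)-\zeta_i(s)|\le C\epsilon\qquad(h\in\mathcal B,\ t-d/2\le s\le t).\tag{10}$$

*Step 2: long averages are small.* Let $\rho(H)$ be the supremum of $H^{-1}\int_Jq_i(\zeta_i)$ over all $i$ and all intervals $J\subset[0,T]$ of length $H$. Put $\theta=\max_i\alpha_i/(\alpha_i+\gamma)<1$. Fix an integer $H\ge5$, and take $\kappa$ so small that $L>H^2$. If $J$ has length $H$ and $\int_J\delta_i=o(1)$, integrating (6) gives
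$$\frac1H\int_Jq_i(\zeta_i)\le\theta\rho(H)+\frac CH+o(1).\tag{11}$$
By (9), this holds when $J$ contains no intermediate time of follower $i$.

It also holds when $J=[t-H,t]$ lies in one intermediate phase. To see this, take $\epsilon=1/H$ in (10). By Fubini's theorem and (8),
$$\int_{\mathcal B}\int_{J-h}|\bar e_i|^2\,ds\,dh\le CH\kappa d.$$
So some $h\in\mathcal B$ has $\int_{J-h}\delta_i=o(1)$. Then (11) holds on $J-h$, and (10) transfers it to $J$.

Distinct intermediate phases of follower $i$ are at distance at least $L$. Cut an interval of length $H^2$ into $H$ equal blocks. Ignoring endpoints, all but at most two blocks are of the two kinds just treated. Therefore
$$\rho(H^2)\le\theta\rho(H)+C/H+o(1).$$
Since $\rho\le C$, we can iterate along $H=5,25,625,\dots$. For every $\epsilon'>0$ this gives an $H$ such that $\rho(H)\le\epsilon'$ for all small $\kappa$.

*Step 3: from averages to values.* Let $t$ be intermediate. Covering $[t_l^i,t]$ by intervals of length $H\le L$ gives $\int_{t_l^i}^t|\zeta_i|^2\le Cd\rho(H)$. By (10) with $s=t$,
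$$c_\epsilon\big(|\zeta_i(t)|-C\epsilon\big)_+^2\le C\rho(H).$$
Choose first $\epsilon$, then $H$ by Step 2, and then $\kappa$. This shows $\zeta_i(t)=o(1)$ and completes the proof. ∎

**Remark 1.** Letting the parameter $\theta_i$ of the dynamic rule in [1] tend to infinity formally gives the *pointwise* condition $|e_i|^2\le k_i|\hat P_i|^2+\beta e^{-\sigma t}$. For small $k_{\max}$, that condition and (4) give $\dot V\le-cV+C\beta e^{-\sigma t}$, so $\Omega_r$ decays exponentially. Rule (1) should therefore not be identified with this limit. Its allowance $\int_{t_l^i}^t\beta e^{-\sigma s}ds$ never expires, and a very small sample can be held for a very long time.

### 3.2 Single trajectories

The initial state in Theorem 1(a) depends on $t$. We now show that one trajectory can be slow again and again.

**Assumption 3.** $n=1$, and some follower $i$ listens only to leaders.

Every acyclic follower graph has such a follower. The rest of the network is unrestricted. Write $y=P_i=M_{ii}\tilde x_i$, $k=k_i$, $t_l=t^i_l$, $a=A$ and $g=M_{ii}BK>0$. Between events, $\dot y=ay-g\,y(t_l)$. The number $\lambda=g-a$ is positive, because $-\lambda$ is an eigenvalue of $\mathbf A-\mathbf B$. Define
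$$\eta(\tau)=\lambda\int_0^\tau e^{as}ds,\qquad Q(\tau)=\int_0^\tau(\eta^2-k),\qquad W(\tau)=\int_0^\tau e^{-\sigma s}ds.$$
Until the next event, $y(t_l+\tau)=(1-\eta(\tau))y(t_l)$. Let $\tau^\circ$ solve $\eta(\tau^\circ)=1$. We assume
$$\sigma<2\lambda,\qquad k<\frac1{\tau^\circ}\int_0^{\tau^\circ}\eta^2.\tag{12}$$
The last bound is less than $1$. It is at least $1/3$ when $a\le0$, since $\eta$ is then concave.

The function $Q$ is strictly convex, and its largest zero $\tau_*$ lies in $[0,\tau^\circ)$. On $(\tau_*,\infty)$ we have $Q'/Q>1/\tau>W'/W$. So
$$p:=Q'/Q-W'/W>0,$$
and $Q/W$ increases from $0$ to $\infty$. If $y(t_l)\neq0$, put $z_l=\log\big(|y(t_l)|e^{\sigma t_l/2}/\sqrt\beta\big)$. Rule (1) says that $t_{l+1}-t_l=\tau(z_l)$, where $\tau(z)$ is the analytic function determined by
$$Q(\tau)/W(\tau)=e^{-2z},\qquad\text{so that}\quad \tau'(z)=-2/p.$$
Consequently $z_{l+1}=G(z_l)$, where
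$$G(z)=z+\phi(\tau(z)),\qquad\phi(\tau)=\log|1-\eta(\tau)|+\sigma\tau/2,\qquad G'=1-2\phi'/p.$$
Let $\tau(z^\circ)=\tau^\circ$. The map $G$ has two branches, on $I_-=(-\infty,z^\circ)$ and $I_+=(z^\circ,\infty)$. If $z_l=z^\circ$, then $y$ vanishes from the next event on.

**Lemma 6.** Assume (12), and put $\nu_+=\lambda-\sigma/2$.

(a) On $I_+$, $G'\ge1+\nu_+|\tau'|$ and $G(z)\le z-\nu_+\tau(z)$. Every orbit leaves $I_+$ after finitely many steps.

(b) If $\tau(z_l)\ge2\tau^\circ$, then $|y(t_{l+1})|\ge c\,e^{-\sigma t_l/2}\omega(t_{l+1}-t_l)$.

(c) $G(z)\to-\infty$ as $z\to z^\circ$, and $G(z)\to+\infty$ as $z\to\pm\infty$.

*Proof.* We have $\eta'=\lambda(1-\eta)+g\eta$. Hence $\phi'\le-\nu_+$ on $[0,\tau^\circ)$, and $\phi(0)=0$. This gives the inequalities in (a). An orbit in $I_+$ decreases, and its steps $\tau(z_l)$ increase, so it must leave.

For (b), use
$$y(t_{l+1})^2=\beta e^{-\sigma t_l}\,W(\eta-1)^2/Q.$$
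For $\tau\ge2\tau^\circ$, both $W$ and $(\eta-1)/\eta$ are bounded below. Always $Q\le\tau\eta^2$. If $a>0$, then $\eta'\ge a\eta$ also gives $Q\le\eta^2/(2a)$. This proves (b).

The same bounds give $e^{2G}\ge ce^{\sigma\tau}/\tau$ for large $\tau$, which is the limit at $-\infty$ in (c). The other limits follow from (a) and the definition of $\phi$. ∎

**Theorem 2.** Let Assumptions 1–3 and (12) hold. For every continuous positive function $\epsilon(t)\to0$ there are arbitrarily small initial errors for which
$$\limsup_{t\to\infty}\frac{|\tilde x_i(t)|}{\epsilon(t)\,\omega(t)}=\infty.$$
In particular, convergence can be arbitrarily slow when $a>0$.

*Proof.* Let $\mathcal D$ be the set of points whose orbit hits $z^\circ$. By Lemma 6(a) and (c), the successive preimages of $z^\circ$ in $I_+$ tend to $+\infty$. By (c), $\mathcal D$ is then also unbounded below.

Let $O_j$ be the set of $z_0$ for which some event time $t_l>j$ satisfies $|y(t_l)|>j\,\epsilon(t_l)\omega(t_l)$. This set is open. We claim that it contains a dense subset of $\overline{\mathcal D}$.

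Take $z\in\mathcal D$, with $G^l(z)=z^\circ$. Near $z$ the map $G^l$ is analytic and nonconstant. So $G^{l+1}$ maps every small interval $(z,z+\delta)$ onto an interval that is unbounded below. Hence there are points of $\mathcal D$ tending to $z$ along which $t_{l+1}$ stays bounded and $z_{l+1}\to-\infty$. Along these points $t_{l+2}\to\infty$, and $|y(t_{l+2})|\ge c\,\omega(t_{l+2})$ by Lemma 6(b). They eventually lie in $O_j$, which proves the claim.

By Baire's theorem, $\overline{\mathcal D}\cap\bigcap_jO_j$ is dense in $\overline{\mathcal D}$. It therefore contains arbitrarily negative $z_0$, that is, arbitrarily small $|y(0)|$. Start the other followers with zero error. ∎

### 3.3 Almost every trajectory

Now let the agents be open-loop stable, and assume
$$a<0,\qquad k<\frac19,\qquad\frac{3(1-k)}{2(1-3k)}\,\lambda<\sigma<2\lambda.\tag{13}$$
The interval for $\sigma$ is nonempty for every $k\in[0,1/9)$, and (13) implies (12).

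**Lemma 7.** Under (13), $G'\le-\Lambda<-1$ on $I_-$ for some constant $\Lambda$. Thus each branch of $G$ is a diffeomorphism onto $\mathbb R$. On both branches,
$$|\tau'|+|G''/G'|\le C\big(|G'|-1\big).\tag{14}$$

*Proof.* Let $\tau>\tau^\circ$, so that $\eta>1$. Put $c_k=3(1-k)/(1-3k)<4$ and $\varrho=|a|\eta/\lambda\in(0,1)$. Then $\eta'=\lambda(1-\varrho)$. A change of variables, followed by Jensen's inequality for the density $3s^2$, gives
$$\int_0^\tau\eta^2=\frac{\eta^3}\lambda\int_0^1\frac{s^2\,ds}{1-\varrho s}\ge\frac{\eta^3}{3\lambda(1-3\varrho/4)}.$$
Concavity gives $\int_0^\tau\eta^2\ge\tau\eta^2/3$, and hence $Q\ge(1-3k/\eta^2)\int_0^\tau\eta^2$. Since $Q'=\eta^2-k$, we obtain
$$Q'/Q\le c_k\lambda(1-3\varrho/4)/\eta .$$
Therefore
$$\frac1\lambda\Big(\frac{Q'}Q-\frac{\eta'}{\eta-1}\Big)\le(1-\varrho)\Big(\frac{c_k}\eta-\frac1{\eta-1}\Big)+\varrho\,\frac{c_k}{4\eta}\le\frac{c_k}4.$$
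The last step uses $c_k\le4$ and $4/\eta-1/(\eta-1)\le1$, which is equivalent to $(\eta-2)^2\ge0$.

It follows that $\phi'-p\ge\nu_-:=\sigma/2-c_k\lambda/4>0$ and $p\le4\lambda$. So on $I_-$,
$$-G'-1=2(\phi'-p)/p\ge\nu_-|\tau'|\ge\nu_-/(2\lambda).$$
With Lemma 6, this proves everything except the bound on $G''/G'$. It also shows that $|G'-1|\le C(|G'|-1)$ on both branches.

Differentiating $G'-1=-2\phi'/p$ gives
$$\frac{|G''|}{|G'|\,|G'-1|}=\frac{2\,|\phi''/\phi'-p'/p|}{|p-2\phi'|}.$$
The right side is continuous on $(\tau_*,\tau^\circ)\cup(\tau^\circ,\infty)$. It has a finite limit at each end:

- At $\tau_*$, the function $p$ has a simple pole, while $\phi'$ is analytic and nonzero.
- At $\tau^\circ$, the function $\phi'$ has a simple pole, while $p$ is analytic and nonzero.
- At infinity, $\phi'\to\sigma/2$, $\phi''\to0$, $p\sim1/\tau$ and $p'=O(\tau^{-2})$.

It is therefore bounded, and (14) follows. ∎

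**Theorem 3.** Let Assumptions 1–3 and (13) hold. Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\sup_tf(t^2)/f(t)<\infty$. For Lebesgue-almost every initial state of the network,
$$\liminf_{t\to\infty}\frac{f(t)}t\log\frac1{|\tilde x_i(t)|}=\begin{cases}0&\text{if }\displaystyle\int_1^\infty\frac{dt}{t\sqrt{f(t)}}=\infty,\\[2mm]\infty&\text{otherwise.}\end{cases}$$
In particular, for almost every initial state, $|\tilde x_i(t)|\ge\exp(-t/\log^2t)$ at arbitrarily large times. For each $\epsilon>0$, also $|\tilde x_i(t)|\le\exp(-t/\log^{2+\epsilon}t)$ for all large $t$.

The integral has the form found by Chung and Erdős for the zeros of a random walk [12]. Step 1 below is a distortion estimate of the kind used for maps with an indifferent fixed point [13]. We prove what is needed.

*Proof.* Since $y(0)$ is a nonzero linear functional of the initial state, it suffices to treat $y$ for almost every $z_0$. Discard the set $\mathcal D$, which is countable by Lemma 7. Every remaining orbit visits $I_-$ infinitely often. Let $l_1<l_2<\cdots$ be the positive indices of these visits, and put
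$$T_j=t_{l_j},\qquad X_j=\tau(z_{l_j})\ge\tau^\circ.$$
Let $\mathcal G_j$ be generated by the list of branches containing $z_0,\dots,z_{l_j}$.

The set $G^{-1}(I_-)$ consists of two bounded intervals with common endpoint $z^\circ$. Up to the discarded points, each atom of $\mathcal G_j$ is an interval that $G^{l_j-1}$ maps diffeomorphically onto one of them. The atoms are bounded because $|G'|>1$. There are countably many atoms of $\mathcal G_1$, so we may fix one and give it normalized Lebesgue measure.

*Step 1: the holding times have a heavy tail.* On an atom of $\mathcal G_j$, put $l=l_j-1$ and use $z_l$ as the variable. By (14), the derivatives of $t_l$ and of $\log|(G^l)'(z_0)|$ are bounded in absolute value by
$$C\sum_{s<l}\big(|G'(z_s)|-1\big)\Big|\frac{dz_s}{dz_l}\Big|=C\sum_{s<l}\Big(\Big|\frac{dz_{s+1}}{dz_l}\Big|-\Big|\frac{dz_s}{dz_l}\Big|\Big)\le C.$$
Thus $T_j=t_l+\tau(z_l)$ varies by at most $C$ on the atom. Also, the conditional density of $z_l$ lies between two positive constants.

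We have $e^{G(z)}\asymp|z-z^\circ|$ on $G^{-1}(I_-)$. Since $\eta$ is bounded, $Q/W\asymp\tau$ for $\tau\ge\tau^\circ$. Hence $X_j\asymp e^{-2G(z_l)}\asymp|z_l-z^\circ|^{-2}$, and
$$\mathbb P(X_j>x\mid\mathcal G_j)\asymp x^{-1/2}\qquad(x\ge1),\tag{15}$$
uniformly in $j$ and in the atom.

*Step 2: the time between visits.* We have $z_{l_j+1}\le C+\sigma X_j/2$. Each subsequent step in $I_+$ lasts at most $\tau^\circ$ and lowers $z$ by at least $\nu_+$ times its duration. Therefore
$$X_j\le T_{j+1}-T_j\le CX_j.\tag{16}$$
Moreover, $z_{l_j}<z^\circ$, the factor $|1-\eta|$ is bounded, and $|y|$ decreases during steps in $I_+$. So
$$|y(t)|\le Ce^{-\sigma T_j/2}\qquad(T_j\le t\le T_{j+1}).\tag{17}$$

*Step 3: the integral test.* Let $S_j$ be one plus the infimum of $T_j$ over its atom of $\mathcal G_j$. Then $S_j$ is $\mathcal G_j$-measurable, increases to infinity, and satisfies $|S_j-T_j|\le C$. By (16), the increment $\Delta_j=S_{j+1}-S_j$ also satisfies (15). Put
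$$U_j=\int_{S_j}^{S_{j+1}}\frac{dt}{t\sqrt{f(t)}}.$$
Then
$$\mathbb E(U_j\mid\mathcal G_j)=\int_0^\infty\frac{\mathbb P(\Delta_j>x\mid\mathcal G_j)\,dx}{(S_j+x)\sqrt{f(S_j+x)}}\asymp\frac1{\sqrt{S_jf(S_j)}}.$$
The upper bound uses the monotonicity of $f$. The lower bound uses $S_j\le x\le2S_j$ and $f(3t)\le Cf(t)$.

If the integral in the theorem converges, taking expectations shows that $\sum_j(S_jf(S_j))^{-1/2}<\infty$ almost surely. If it diverges, then $\sum_jU_j=\infty$, and Lemma 2 shows that this series diverges almost surely.

Apply the first part of Lemma 2 to the events $\{\Delta_j>bS_jf(S_j)\}$, for each rational $b>0$. Using (16), we obtain almost surely
$$\limsup_{j\to\infty}\frac{X_j}{T_jf(T_j)}=\begin{cases}\infty&\text{if the integral diverges},\\0&\text{if it converges}.\end{cases}\tag{18}$$

*Step 4: the error.* If the integral converges, then $f\to\infty$, and (16) and (18) give $T_{j+1}=o(T_jf(T_j))$. By (17), for $t\in[T_j,T_{j+1}]$ and large $j$,
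$$\frac{f(t)}t\log\frac1{|y(t)|}\ge\frac{c\,T_jf(T_j)}{T_{j+1}}\longrightarrow\infty.$$

If the integral diverges, take a subsequence along which the ratio in (18) tends to infinity, and put $t=T_j+X_j$. Lemma 6(b) gives
$$\log(1/|y(t)|)\le C(T_j+\log t).$$
The condition on $f$ bounds it by a power of $\log t$ for large $t$, so $f(t)\log t/t\to0$. If $t\le T_j^2$, then $f(t)T_j/t\le CT_jf(T_j)/X_j$. If $t>T_j^2$, then $f(t)T_j/t\le f(t)/\sqrt t$. Both bounds tend to zero. Since $y\to0$ by (17), the lower limit is zero.

For the last two assertions, take $f(t)=\max(1,\log^2t)$ and $f(t)=\max(1,\log^{2+\epsilon}t)$ with $\epsilon$ rational. ∎

**Remark 2.** The lower bounds also apply to the distance from the convex hull of the leaders. In Theorems 1 and 2, start all leaders at the origin. In Theorem 3, the diameter of the hull decays exponentially and is negligible.

## 4 Example

Take one leader at the origin and one follower, with $A=-1$, $B=R=K=M=1$, $k=0.01$ and $\beta=\sigma=3.5$. Assumption 2 holds with $\varsigma=1$. Here $\lambda=2$, and (13) requires $297/97<\sigma<4$, which holds. Explicitly,
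$$\eta(\tau)=2(1-e^{-\tau}),\qquad Q(\tau)=3.99\,\tau-6+8e^{-\tau}-2e^{-2\tau}.$$
From $y(0)=10^{-3}$, the first update occurs when $Q(\tau)=10^6(1-e^{-3.5\tau})$, at about $\tau=2.5\times10^5$. Until then $y(t)=10^{-3}(2e^{-t}-1)$. The error changes sign and returns to essentially its original size.

Without control, this error would decay like $e^{-t}$. With continuous feedback it would decay like $e^{-2t}$. Under rule (1), Theorem 3 shows that for almost every $y(0)$ no bound $|y(t)|\le Ce^{-ct}$ holds, even with constants depending on $y(0)$.

## 5 Conclusion

For sufficiently small relative thresholds, the convergence theorem for the integral rule of [1] can be strengthened to the uniform rate $t^{-1/2}$ when $A$ has no eigenvalue with positive real part. No faster uniform rate is possible. When $A$ has such an eigenvalue, no uniform rate exists. For a stable scalar follower satisfying (13) and listening only to leaders, exponential convergence fails from almost every initial state.

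Two questions remain open. Our constant $k_*$ is not explicit, and the upper bound may hold on a larger range of thresholds. The typical rate is also unknown for higher-order agents and for iSCC cells with several followers.
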